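# The Steiner Point Is the Only Monotone Selection of Polytopes in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

## Abstract

When a point is adjoined to a convex set, the Steiner point of the set moves in a direction that separates the new point from the old set. We find all selections of convex polytopes in $\mathbb R^n$, $n\ge2$, for which this holds with weak separation. No continuity, additivity or equivariance is assumed. For $n\ge3$ the Steiner point is the only one. For $n=2$ they correspond exactly to the even isotropic measures on the circle. The same classification holds for continuous selections of all convex compacta. Consequently, for $n\ge3$, every other selection of polytopes makes the Steiner constraint aggregation algorithm of Kryazhimskii and Ruszczyński stall on some problem. The sharp depth of the Steiner cut is also determined.

**Key Words:** Steiner point, selections, monotone operators, Minkowski additivity, constraint aggregation.

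## 1 Introduction

Kryazhimskii and Ruszczyński [7, §5] found an unexpected use for the Steiner point. In optimal control of a differential inclusion one has to cut off a velocity $v$ lying outside a convex velocity set $K$. They showed that the vector

$$\mathrm{St}(\operatorname{conv}(K\cup\{v\}))-\mathrm{St}(K)$$

is the normal of such a cut. Thus a rule for choosing a point *inside* a convex set also provides separating hyperplanes *outside* it.

We ask which other selections can do this. The requirement turns out to be a plain monotonicity condition: if one of the points generating a polytope is moved by a vector $y$, the selected point does not move against $y$. We prove that in dimension at least three this condition alone forces the Steiner point on all polytopes (Theorem 6.1). In the plane there is a family of solutions, including the centre of the bounding rectangle, and we describe it completely (Theorem 6.2).

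The classical uniqueness theorems of Shephard [12] and Schneider [10] assume Minkowski additivity, equivariance under rigid motions, and continuity. Additivity can be exchanged for the valuation property [11]. On polytopes, Berg [2] studied these axioms without continuity, and Knoerr [6] recently obtained a characterization with measurability in its place. Selections without rotational symmetry have been studied under the assumption of additivity [8, 15]. In the present paper all of these properties are conclusions. There is a parallel with Young's theorem [14], in which a monotonicity axiom replaces additivity for the Shapley value; symmetry, however, is still assumed there.

Section 2 contains the definitions and a regularization. In section 3 we show that a monotone selection is a gradient in each generating point, after regularization. This step is in the spirit of the passage from weak to cyclic monotonicity in mechanism design [9]. Section 4 proves a Liouville lemma for the resulting equations, which are first-order relatives of those of John [5]. Section 5 derives additivity, and section 6 gives the classification. In section 7 we return to constraint aggregation.

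Throughout, $n\ge2$. We write $B$ for the unit ball, $\Sigma$ for the unit sphere, $\nu$ for the uniform probability measure on $\Sigma$, and $\rho_K(s)=\max_{x\in K}\langle s,x\rangle$. Standard facts about convex sets and spherical harmonics can be found in [11].

## 2 Monotone selections. Preliminaries

Let $\mathcal K^n$ be the set of nonempty convex compacta in $\mathbb R^n$ with the Hausdorff metric, and let $\mathcal P^n$ be its subset of polytopes, of all dimensions. Put $K\vee v=\operatorname{conv}(K\cup\{v\})$.

A map $\sigma$ from $\mathcal P^n$ or $\mathcal K^n$ to $\mathbb R^n$ is a *selection* if $\sigma(K)\in K$ for all $K$. It is *monotone* if, for all $K$ and $v$,

$$\langle d,v\rangle\ge\rho_K(d),\qquad\text{where } d=\sigma(K\vee v)-\sigma(K). \tag{2.1}$$

In other words, $d$ belongs to the normal cone of $K\vee v$ at $v$. The map is *strictly monotone* if the inequality is strict whenever $v\notin K$. The terminology is explained by the following observation.

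**Lemma 2.1.** *A map $\sigma$ is monotone if and only if $y\mapsto\sigma(K\vee y)$ is a monotone operator for every $K$, that is,*

$$\langle\sigma(K\vee y')-\sigma(K\vee y),\,y'-y\rangle\ge0\quad\text{for all }y,y'. \tag{2.2}$$

**Proof.** Taking $y'=v$ and $y\in K$ in (2.2) gives (2.1). Conversely, let $L=K\vee y\vee y'$. By (2.1),

$$\langle\sigma(L)-\sigma(K\vee y),y'-y\rangle\ge0,\qquad\langle\sigma(L)-\sigma(K\vee y'),y-y'\rangle\ge0.$$

The sum of these inequalities is (2.2). □

For a finite nonnegative Borel measure $\mu$ on $\Sigma$ define

$$\sigma_\mu(K)=\int_\Sigma s\,\rho_K(s)\,\mu(ds).$$

The Steiner point is $\mathrm{St}=\sigma_{n\nu}$, and it is well known to be a selection. We call $\mu$ *even* if it is invariant under $s\mapsto-s$, and *isotropic* if $\int s\langle s,x\rangle\,\mu(ds)=x$ for all $x$.

The next lemma is essentially the computation of [7, §5].

**Lemma 2.2.** *Every $\sigma_\mu$ is monotone, and it is strictly monotone if $\mu$ has full support.*

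**Proof.** The function $g(s)=\langle s,v\rangle-\rho_K(s)$ is concave and positively homogeneous, and $\rho_{K\vee v}-\rho_K=g_+:=\max(g,0)$. Hence, by Jensen's inequality,

$$d=\int s\,g_+(s)\,\mu(ds),\qquad g(d)\ge\int g_+^2\,d\mu. \tag{2.3}$$

If $v\notin K$, then $g$ is positive on a nonempty open subset of $\Sigma$. □

From here to the end of Lemma 6.1, $\sigma$ is a monotone selection of $\mathcal P^n$. For $X=(x_1,\dots,x_m)\in(\mathbb R^n)^m$ we write $\sigma(X)=\sigma(\operatorname{conv}\{x_1,\dots,x_m\})$ and $X+y=(x_1+y,\dots,x_m+y)$.

By Lemma 2.1, $\sigma(X)$ is a monotone operator in each $x_i$. Moving the points one at a time, we see that $y\mapsto\sigma(X+y)$ is monotone too. A monotone operator $\mathbb R^n\to\mathbb R^n$ is continuous outside a Lebesgue null set (see [1]), so this map is measurable.

We call $\sigma$ *regular* if $X\mapsto\sigma(X)$ is continuous on $(\mathbb R^n)^m$ for every $m$.

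**Lemma 2.3.** *For every smooth probability density $\eta$ with compact support,*

$$\sigma^\eta(K)=\int\big(\sigma(K+y)-y\big)\,\eta(y)\,dy$$

*is a regular monotone selection.*

**Proof.** The integrand $\sigma(K+y)-y$ belongs to $K$, and condition (2.1) is preserved by averaging. By dominated convergence it remains to show that $\sigma$ is continuous at $X$ whenever $y\mapsto\sigma(X+y)$ is continuous at $0$.

Let $\varepsilon_k=\max_i\|x_i^k-x_i\|\to0$, and fix $a\in\Sigma$ and $r>0$. Move the points $x_i^k$, one at a time, to $x_i+ra$. The corresponding increments $\Delta_i$ of $\sigma$ satisfy

$$\langle\Delta_i,\,ra+x_i-x_i^k\rangle\ge0,$$

so $\langle\Delta_i,a\rangle\ge-\varepsilon_k\|\Delta_i\|/r$. The increments are bounded uniformly in $k$, because $\sigma$ is a selection. Summing over $i$ gives

$$\limsup_{k\to\infty}\langle\sigma(X^k),a\rangle\le\langle\sigma(X+ra),a\rangle.$$

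Let $r\downarrow0$. Since $a$ is arbitrary, $\sigma(X^k)\to\sigma(X)$. □

## 3 Symmetry of derivatives

A continuous map $F:(\mathbb R^n)^m\to\mathbb R^n$ will be called *irrotational* if its Jacobian with respect to each vector variable is symmetric in the sense of distributions:

$$\partial_{i,a}\langle F,b\rangle=\partial_{i,b}\langle F,a\rangle\qquad(a,b\in\mathbb R^n,\ i=1,\dots,m).$$

Here $\partial_{i,a}$ is the derivative with respect to $x_i$ in the direction $a$.

This property is preserved by mollification and by locally uniform limits. It is also preserved by substitutions $x_i=\sum_jt_{ij}y_j$ with scalar coefficients: for smooth maps this is the chain rule, and the general case follows by mollification.

A monotone operator need not be a gradient. The next lemma exploits the fact that $\sigma(X)$ depends only on the convex hull of $X$. We replace each point by a small cluster whose members have thin normal cones.

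**Lemma 3.1.** *If $\sigma$ is regular, then $X\mapsto\sigma(X)$ is irrotational for every $m$.*

**Proof.** Fix $\delta>0$ with $8n\delta^2\le1$. Choose $p_1,\dots,p_l\in\Sigma$ and $\kappa>0$ such that

$$\max_j\langle s,p_j\rangle\ge(1+\delta^2)^{-1/2}+2\kappa\quad\text{for all }s\in\Sigma.$$

Define the cones

$$C_j=\{s:\ \|s-\langle s,p_j\rangle p_j\|\le\delta\langle s,p_j\rangle\}.$$

For $\varepsilon>0$ let $\Omega$ be the set of arrays $Z=(z_{ij})\in(\mathbb R^n)^{ml}$ for which there are $x_1,\dots,x_m$ with

$$\|z_{ij}-x_i-\varepsilon p_j\|<\varepsilon\kappa\quad\text{for all }i,j.$$

Suppose that $Z\in\Omega$ and that $z_{ij}$ maximizes $\langle s,\cdot\rangle$ over the points of $Z$. Comparison with the points $z_{ij'}$ gives $\langle s,p_j\rangle\ge(1+\delta^2)^{-1/2}\|s\|$, that is,

$$s\in C_j. \tag{3.1}$$

Fix $i,j$ and put

$$E=\{2\delta p_j+b:\ b\perp p_j,\ \|b\|\le1\}.$$

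Then $\langle e,s\rangle>0$ for all $e\in E$ and all nonzero $s\in C_j$.

Let $Z'\in\Omega$ be obtained from $Z\in\Omega$ by replacing $z_{ij}$ with $z'=z_{ij}+te$, where $t>0$ and $e\in E$. We claim that $z_{ij}\in\operatorname{conv}Z'$. Otherwise, for some $s$, the value $\langle s,z_{ij}\rangle$ exceeds the values of $\langle s,\cdot\rangle$ at all points of $Z'$. Then $s\in C_j$ by (3.1), while $\langle s,e\rangle<0$, a contradiction.

Thus $\operatorname{conv}Z'=(\operatorname{conv}Z)\vee z'$. By (2.1) and (3.1), $\sigma(Z')-\sigma(Z)\in C_j$, and therefore

$$\langle\sigma(Z')-\sigma(Z),e'\rangle\ge0\quad\text{for all }e'\in E. \tag{3.2}$$

Let $G$ be the mollification of $\sigma$ on $(\mathbb R^n)^{ml}$ with a nonnegative kernel of radius $\varepsilon\kappa/2$. At any array of the form $(x_i+\varepsilon p_j)$, the Jacobian $W=\partial G/\partial z_{ij}$ satisfies

$$\langle We,e'\rangle\ge0\qquad(e,e'\in E),$$

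by (3.2). Use an orthonormal basis whose first vector is $p_j$, and choose the components $b,b'$ of $e,e'$ among zero and the other basis vectors with both signs. This gives $W_{11}\ge0$ and, for $\alpha,\beta\ge2$,

$$|W_{1\alpha}|,\ |W_{\alpha1}|\le2\delta W_{11},\qquad|W_{\alpha\beta}|\le4\delta^2W_{11}.$$

For the last bound one adds the inequalities for $(b,b')$ and $(-b,-b')$. Consequently $W_{11}\le2\operatorname{tr}W$ and

$$\|W-W^\top\|\le c_n\,\delta\operatorname{tr}W,$$

where $c_n$ depends only on $n$.

Put $F_\varepsilon(X)=G\big((x_i+\varepsilon p_j)_{i,j}\big)$. Summation over $j$ yields, for unit vectors $a,b$,

$$\big|\partial_{i,a}\langle F_\varepsilon,b\rangle-\partial_{i,b}\langle F_\varepsilon,a\rangle\big|\le c_n\,\delta\operatorname{div}_{x_i}F_\varepsilon. \tag{3.3}$$

By regularity, $F_\varepsilon\to\sigma$ locally uniformly as $\varepsilon\to0$. Integrate (3.3) against a nonnegative test function, transfer the derivatives to that function, and let first $\varepsilon\to0$ and then $\delta\to0$. Every test function is a difference of two nonnegative ones, so the lemma follows. □

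We shall also view $X\in(\mathbb R^n)^m$ as an $n\times m$ matrix. For $C\in\mathcal K^m$ put

$$XC=\Big\{\sum_ic_ix_i:\ c\in C\Big\},\qquad\text{so that}\quad\rho_{XC}(s)=\rho_C(X^\top s).$$

If $\sigma$ is regular and $C$ is a polytope, then $X\mapsto\sigma(XC)$ is irrotational, by Lemma 3.1 and the substitution rule.

## 4 A Liouville lemma

The following lemma transfers information from collinear configurations to arbitrary ones. It will be used four times.

**Lemma 4.1.** *Let $G(y,X)$, $y\in\mathbb R^n$, $X\in(\mathbb R^n)^m$, be irrotational in all $m+1$ variables, and let $\|G(y,X)\|\le c(1+\|y\|+\|X\|)$. Assume that for every $e\in\Sigma$*

$$G(y,X)\in\mathbb Re\quad\text{for all }y,\text{ whenever }x_1,\dots,x_m\in\mathbb Re. \tag{4.1}$$

*Then $G(\cdot,X)$ is affine for every $X$.*

**Proof.** Let $T(\xi,X)$ be the Fourier transform of $G$ in $y$. It is a vector-valued tempered distribution in $\xi$ that depends continuously on $X$. Symmetry of the Jacobian in $y$ means that

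$$\langle\xi,a\rangle\langle T,b\rangle=\langle\xi,b\rangle\langle T,a\rangle.$$

Fix $e\in\Sigma$ and consider the open set

$$O=\{\xi:\ \langle\xi,e\rangle\ne0,\ \xi\notin\mathbb Re\}.$$

On $O$ we have $T=\xi\,\Theta$, where $\Theta=\langle T,e\rangle/\langle\xi,e\rangle$ is a scalar distribution. Write $x_i=p_ie+b_i$ with $p_i\in\mathbb R$ and $b_i\perp e$, and regard $\Theta$ as $\Theta(\xi,p,b)$.

If $b=0$, then (4.1) gives $\langle\xi,a\rangle\Theta=0$ for all $a\perp e$. These linear forms have no common zero in $O$, so

$$\Theta(\cdot,p,0)=0\quad\text{on }O. \tag{4.2}$$

Symmetry of the Jacobian in $x_i$ gives the transport equations

$$\Big(\partial_{i,a}-\frac{\langle\xi,a\rangle}{\langle\xi,e\rangle}\,\frac{\partial}{\partial p_i}\Big)\Theta=0\qquad(a\perp e). \tag{4.3}$$

For a test function $\psi$ on $O\times\mathbb R^m$ define

$$\psi_b(\xi,p)=\psi\Big(\xi,\Big(p_i+\frac{\langle\xi,b_i\rangle}{\langle\xi,e\rangle}\Big)_{i=1}^m\Big),\qquad I(b)=\int_{\mathbb R^m}\big\langle\Theta(\cdot,p,b),\psi_b(\cdot,p)\big\rangle\,dp.$$

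The function $I$ is continuous. The operators in (4.3) annihilate $\psi_b$, and their coefficients depend only on $\xi$. Testing (4.3) with $\psi_b(\xi,p)\chi(b)$, where $\chi$ is a test function, shows that the distributional gradient of $I$ is zero. Since $I(0)=0$ by (4.2), we get $I\equiv0$.

For fixed $b$, the functions $\psi_b$ run through all test functions on $O\times\mathbb R^m$. By continuity in $p$, it follows that $T(\cdot,X)$ vanishes on $O$ for every $X$.

As $e$ varies, the sets $O$ cover $\mathbb R^n\setminus\{0\}$; here we use $n\ge2$. Hence $T(\cdot,X)$ is supported at the origin, and $G(\cdot,X)$ is a polynomial. By the growth bound it is affine. □

**Lemma 4.2.** *Every monotone selection of $\mathcal P^n$ satisfies $\sigma(K+y)=\sigma(K)+y$ and is $n$-Lipschitz in the Hausdorff metric.*

**Proof.** Suppose first that $\sigma$ is regular. The map

$$G(y,X)=\sigma(X+y)-y$$

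is irrotational and takes values in $\operatorname{conv}X$, so it satisfies (4.1). By Lemma 4.1 it is affine in $y$. Being bounded in $y$, it is constant in $y$.

For a general $\sigma$, apply this to the selections $\sigma^\eta$ of Lemma 2.3. All mollifications of $y\mapsto\sigma(K+y)-y$ are constant, so this function equals some constant $c$ almost everywhere. Monotonicity gives

$$\langle\sigma(K+y)-z-c,\ y-z\rangle\ge0$$

for every $y$ and almost every $z$, hence for every $z$. Taking $z=y\pm ta$ and letting $t\downarrow0$, we obtain $\sigma(K+y)=y+c$ for every $y$. Thus $\sigma$ commutes with translations. In particular $\sigma=\sigma^\eta$, so $\sigma$ is regular.

Now mollify $\sigma$ on $(\mathbb R^n)^m$. The Jacobians $W_i$ of the resulting map with respect to $x_i$ are symmetric by Lemma 3.1 and positive semidefinite by monotonicity. Their sum is the identity, by translation equivariance. Hence $\sum_i\|W_i\|\le\sum_i\operatorname{tr}W_i=n$, and in the limit

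$$\|\sigma(X)-\sigma(X')\|\le n\max_i\|x_i-x_i'\|.$$

Two polytopes at Hausdorff distance $r$ are the hulls of tuples with $\max_i\|x_i-x_i'\|\le r$: pair each vertex of either polytope with its nearest point in the other. This proves the Lipschitz bound. □

We extend $\sigma$ to $\mathcal K^n$ by continuity. The extension is again a monotone, translation equivariant, $n$-Lipschitz selection. By polytopal approximation,

$$X\mapsto\sigma(XC)\quad\text{is irrotational for every }C\in\mathcal K^m. \tag{4.4}$$

## 5 Additivity

We determine $\sigma$ first on ellipses and then on all centrally symmetric sets. Let $D$ be the unit disc in $\mathbb R^2$.

**Lemma 5.1.** *For all $Y=(y_1,y_2)\in(\mathbb R^n)^2$ one has $\sigma(YD)=0$.*

**Proof.** Consider segments first. The field $V(y)=\sigma([-y,y])$ is continuous and irrotational, so it is the gradient of a $C^1$ function $U$. Since $V(y)\in\mathbb Ry$, the function $U$ is constant on spheres centred at the origin. Hence $V$ is odd. By its definition $V$ is also even, so $V=0$.

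The restriction of $\sigma$ to a two-dimensional subspace is a monotone selection in that subspace. We may therefore assume that $n=2$. The ellipse $YD$ depends only on

$$Q=YY^\top=\begin{pmatrix}p&q\\q&r\end{pmatrix}.$$

Write $\sigma(YD)=\beta(Q)=(\beta_1,\beta_2)$. The function $\beta$ is continuous on the cone of positive semidefinite matrices and locally Lipschitz in its interior. It vanishes on the boundary, where the ellipses are segments.

By (4.4) and the chain rule, for almost every invertible $Y$ and each of its columns $(u,w)^\top$,

$$u\,(\partial_q\beta_1-2\partial_p\beta_2)+w\,(2\partial_r\beta_1-\partial_q\beta_2)=0.$$

The columns are independent, and $Y\mapsto YY^\top$ is a submersion of the invertible matrices onto the interior of the cone. Thus both brackets vanish almost everywhere, and

$$\partial_p(\beta_2^2)-\partial_q(\beta_1\beta_2)+\partial_r(\beta_1^2)=0.$$

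Apply the divergence theorem on the truncated cone $\{Q\succeq\varepsilon I,\ p+r\le c\}$ and let $\varepsilon\to0$. The flux through the lateral boundary tends to zero, because $\beta$ vanishes on the boundary of the limiting cone. Hence the integral of $\beta_1^2+\beta_2^2$ over the section $p+r=c$ is zero. Since $c>0$ is arbitrary, $\beta=0$. □

**Lemma 5.2.** *If $K=-K$, then $\sigma(K)=0$.*

**Proof.** We use Firey's quadratic addition [3]. Let $K\oplus y$ be the symmetric convex compactum with support function

$$\big(\rho_K(s)^2+\langle s,y\rangle^2\big)^{1/2}.$$

For $X\in(\mathbb R^n)^n$ we have $(XK)\oplus y=(y,X)C$, where $C\in\mathcal K^{1+n}$ has support function $(t,s)\mapsto(t^2+\rho_K(s)^2)^{1/2}$. By (4.4), the map

$$G(y,X)=\sigma((XK)\oplus y)$$

is irrotational.

If all $x_i$ lie in $\mathbb Re$, then $XK$ is a segment $[-a,a]$, and $(XK)\oplus y=(y,a)D$. In this case $G=0$ by Lemma 5.1. So Lemma 4.1 applies, and $G$ is affine in $y$. It is also even in $y$, hence constant in $y$. Taking the identity matrix for $X$, we obtain

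$$\sigma(K\oplus y)=\sigma(K).$$

Use this identity successively with $y=Re_1,\dots,Re_n$, where $e_1,\dots,e_n$ is an orthonormal basis and $R>0$. It follows that $\sigma(K_R)=\sigma(K)$, where $K_R$ has support function $(\rho_K^2+R^2)^{1/2}$ on $\Sigma$. The case $K=\{0\}$ gives $\sigma(RB)=0$. Therefore, by Lemma 4.2,

$$\|\sigma(K)\|=\|\sigma(K_R)-\sigma(RB)\|\le\frac{n}{2R}\max_\Sigma\rho_K^2.$$

Let $R\to\infty$. □

**Theorem 5.1.** *Every monotone selection of $\mathcal P^n$, $n\ge2$, extended to $\mathcal K^n$ by continuity, satisfies*

$$\sigma(K+L)=\sigma(K)+\sigma(L).$$

**Proof.** Fix $K\in\mathcal K^n$. For $X\in(\mathbb R^n)^n$ consider

$$G(y,X)=\sigma(XK+[-y,y]).$$

The set in this formula is $(y,X)([-1,1]\times K)$, so $G$ is irrotational. If all $x_i$ lie in $\mathbb Re$, the set is symmetric about the midpoint of the segment $XK\subset\mathbb Re$. By Lemma 5.2 and translation equivariance, $G$ equals this midpoint, so (4.1) holds.

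Again $G$ is affine and even in $y$, hence constant in $y$. Using translations, we conclude that for every convex compactum $K$ and every segment $[a,b]$,

$$\sigma(K+[a,b])=\sigma(K)+\tfrac12(a+b). \tag{5.1}$$

Now let $L\in\mathcal K^n$ have nonempty interior, and consider

$$G(y,X)=\sigma\big(XK+((XL)\vee y)\big)-\sigma\big((XL)\vee y\big).$$

Both sets are images under $(y,X)$ of fixed convex compacta in $\mathbb R^{1+n}$, namely

$$C+(\{0\}\times K)\qquad\text{and}\qquad C=(\{0\}\times L)\vee(1,0).$$

Hence $G$ is irrotational. If all $x_i$ lie in $\mathbb Re$, then by (5.1) the value of $G$ is the midpoint of $XK$, which lies in $\mathbb Re$. By Lemma 4.1, $G$ is affine in $y$.

When $X$ is the identity matrix, $G$ is constant for $y\in L$. Since $L$ has interior points, $G$ is then constant for all $y$. Thus

$$\Delta(L)=\sigma(K+L)-\sigma(L)$$

does not change when a point is adjoined to a full-dimensional $L$. From any two full-dimensional polytopes one reaches the hull of their union by finitely many such steps. So $\Delta$ is constant on these polytopes and, by continuity, on $\mathcal K^n$. Its value is $\Delta(\{0\})=\sigma(K)$. □

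## 6 Uniqueness

**Lemma 6.1.** *There is a unique finite nonnegative measure $\mu$ on $\Sigma$ with $\sigma=\sigma_\mu$. It is even and isotropic.*

**Proof.** By Theorem 5.1 and Lemma 4.2, the rule

$$\rho_K-\rho_L\mapsto\sigma(K)-\sigma(L)$$

is a well-defined linear map, bounded in the uniform norm on $\Sigma$. Differences of support functions include all $C^2$ functions, so they are dense in $C(\Sigma)$. Hence $\sigma(K)=\int\rho_K\,dm$ for a unique $\mathbb R^n$-valued measure $m$.

Apply (2.1) with $K=B$ and $v=(1+\varepsilon)u$, where $u\in\Sigma$. Put

$$k_\varepsilon(s,u)=\big((1+\varepsilon)\langle s,u\rangle-1\big)_+,\qquad m_\varepsilon(u)=\frac{\int k_\varepsilon(s,u)\,m(ds)}{\int k_\varepsilon(s,u)\,\nu(ds)}.$$

Since $m_\varepsilon(u)$ is a positive multiple of $\sigma(B\vee v)-\sigma(B)$, we have

$$\|m_\varepsilon(u)\|\le(1+\varepsilon)\langle m_\varepsilon(u),u\rangle.$$

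The normalized kernels form an approximate identity, so $m_\varepsilon\nu\to m$ weakly*. For the total variation measure $|m|$ this gives

$$|m|(\Sigma)\le\liminf_{\varepsilon\to0}\int\|m_\varepsilon\|\,d\nu\le\int\langle u,m(du)\rangle.$$

This is possible only if $m(du)=u\,|m|(du)$. Thus $\sigma=\sigma_\mu$ with $\mu=|m|$, and $\mu$ is unique.

Isotropy is the identity $\sigma(\{x\})=x$. By Lemma 5.2 and density, $\int s\,\varphi(s)\,\mu(ds)=0$ for every even continuous $\varphi$. An odd continuous $\psi$ equals $\sum_as_a(s_a\psi)$, where each $s_a\psi$ is even. Hence $\int\psi\,d\mu=0$, and $\mu$ is even. □

**Theorem 6.1.** *For $n\ge3$ the Steiner point is the only monotone selection of $\mathcal P^n$.*

**Proof.** The Steiner point is a monotone selection by Lemma 2.2. Conversely, let $\sigma=\sigma_\mu$ be as in Lemma 6.1.

Fix an integer $k\ge1$. In polar coordinates on $\mathbb R^2$ put $H=r^2\cos k\theta$, and define

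$$J(a,b)=\int H(\langle s,a\rangle,\langle s,b\rangle)\,\mu(ds).$$

Both $H$ and $J$ are of class $C^1$. Each partial derivative of $H$ is positively homogeneous of degree one and smooth away from the origin. It therefore equals $\rho_C-\rho_{C'}$ for some $C,C'\in\mathcal K^2$. Hence each of $\nabla_aJ$ and $\nabla_bJ$ has the form

$$\sigma((a,b)C)-\sigma((a,b)C').$$

Since $\sigma$ is a selection, both gradients lie in $\operatorname{span}\{a,b\}$. It follows that $J$ is constant along any smooth motion in which one vector is fixed and the other preserves its length and its scalar product with the first.

Define $j(R)=J(Re_1,Re_2)$ for $R\in SO(n)$. By the preceding observation, $j$ is invariant under right multiplication by rotations in every coordinate plane other than the $(1,2)$-plane. Because $n\ge3$, rotations in the $(1,2)$-plane are conjugates of rotations in the $(1,3)$-plane by a quarter turn in the $(2,3)$-plane. So $j$ is invariant under all coordinate rotations, and is constant. A rotation through $\pi/k$ in the $(1,2)$-plane changes its sign. Consequently $j=0$.

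Thus $\mu$ annihilates all rotations of the function $s\mapsto H(s_1,s_2)$. This function has positive scalar product in $L^2(\nu)$ with the spherical harmonic $\operatorname{Re}(s_1+is_2)^k$. The harmonics of degree $k$ form an irreducible representation of $SO(n)$, so they all belong to the closed linear span of those rotations in $C(\Sigma)$.

We conclude that $\mu$ annihilates all harmonics of positive degree. Hence it is a multiple of $\nu$, and isotropy gives $\mu=n\nu$. □

**Theorem 6.2.** *The monotone selections of $\mathcal P^2$ are exactly the maps $\sigma_\mu$ with $\mu$ even and isotropic. Such a selection is strictly monotone if and only if $\mu$ has full support.*

**Proof.** Necessity is Lemma 6.1. Let $\mu$ be even and isotropic. By Lemma 2.2 we only have to show that $\sigma_\mu(K)\in K$.

Every polygon is a Minkowski sum of triangles and segments [11, §3.2], and $\sigma_\mu$ sends each segment to its midpoint. So it suffices to prove that, for a triangle $K=[a,b]\vee v$, the point $\sigma_\mu(K)$ lies in the closed half-plane bounded by the line $ab$ that contains $v$.

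After a similarity, which preserves the class of maps under consideration, we may assume that $a,b$ lie on the first axis and

$$v-a=(\alpha,1),\qquad v-b=(\beta,1).$$

By (2.3) and evenness, the second coordinate of $\sigma_\mu(K)$ is

$$\int s_2\min(s_2+\alpha s_1,\,s_2+\beta s_1)_+\,d\mu=\int_{s_2>0}s_2\operatorname{med}(0,\,s_2+\alpha s_1,\,s_2+\beta s_1)\,d\mu,$$

where $\operatorname{med}$ is the median of three numbers. For $s_2>0$ this median is at least

$$\operatorname{med}(0,\alpha s_1,\beta s_1)=s_1\operatorname{med}(0,\alpha,\beta).$$

Evenness and isotropy give $\int_{s_2>0}s_1s_2\,d\mu=0$. The second coordinate is therefore nonnegative, as required.

Full support implies strict monotonicity by Lemma 2.2. If the support misses an open arc, take a segment $K$ and a point $v\notin K$ near its midpoint, chosen so that the function $g$ in (2.3) is positive on $\Sigma$ only within that arc. Then $d=0$, and strict monotonicity fails. □

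**Corollary 6.1.** *Theorems 6.1 and 6.2 also describe all continuous monotone selections of $\mathcal K^n$. In an infinite-dimensional Hilbert space there is no continuous monotone selection of the convex compacta.*

**Proof.** The first assertion follows from the density of polytopes. In a Hilbert space, apply it in every finite-dimensional subspace of dimension at least three. The selection must then be the Steiner point on all finite-dimensional convex compacta. Vitale [13] proved that, in infinite dimensions, this map has no continuous extension to all convex compacta. □

**Remark 6.1.** The measure with mass $1/2$ at each of $\pm e_1,\pm e_2$ gives the centre of the bounding rectangle, a familiar additive selection in the plane.

**Remark 6.2.** The restriction $n\ge2$ is necessary. On the line, every selection $\sigma([a,b])$ that is nondecreasing in both endpoints is monotone, and most such selections are not additive. The condition $\sigma(K)\in K$ cannot be omitted either, since every $\sigma_\mu$ is monotone.

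## 7 Convex processes

The problem considered in [7, §5] is to minimize

$$f(y,v)=\int_0^1\varphi(t,y(t),v(t))\,dt$$

subject to

$$y(\theta)=y_0+\int_0^\theta v(t)\,dt,\qquad v(t)\in F(y(t)),\qquad(y(t),v(t))\in M. \tag{7.1}$$

Here $F$ has a convex graph and convex compact values, $M$ is a convex compactum, and $\varphi(t,\cdot,\cdot)$ is convex.

The Steiner constraint aggregation algorithm may be started at a minimizer of $f$ under the last constraint alone. At the iterate $(y^k,v^k)$ it minimizes $f(z,w)$ subject to $(z(t),w(t))\in M$ and two scalar constraints. The first says that the residuals of the integral equation at $(z,w)$ and at $(y^k,v^k)$ are orthogonal. The second is

$$\int_0^1\Big(\langle d^k(t),w(t)\rangle-\rho_{F(z(t))}(d^k(t))\Big)\,dt\le0, \tag{7.2}$$

where

$$d^k(t)=\sigma\big(F(y^k(t))\vee v^k(t)\big)-\sigma\big(F(y^k(t))\big)$$

and $\sigma=\mathrm{St}$. The next iterate lies on the segment joining $(y^k,v^k)$ to the solution of this subproblem. Convergence is the content of [7, Theorem 5.3].

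The constraint (7.2) is a valid relaxation for any choice of $\sigma$, so it is tempting to use a selection that is easier to compute.

**Theorem 7.1.** *Let $\sigma$ be a selection of $\mathcal P^n$. If $n\ge3$, assume that $\sigma\ne\mathrm{St}$. If $n=2$, assume that $\sigma$ is not of the form $\sigma_\mu$ with $\mu$ even, isotropic and of full support. Then there is a feasible problem (7.1), with a constant polytopal $F$ and a strongly convex objective, on which the algorithm using $\sigma$, started as above, stays at one infeasible point for every choice of stepsizes.*

**Proof.** By Theorems 6.1 and 6.2, $\sigma$ is not strictly monotone. So there are a polytope $K$ and a point $\bar v\notin K$ such that $d=\sigma(K\vee\bar v)-\sigma(K)$ satisfies

$$\langle d,\bar v\rangle\le\rho_K(d).$$

Take

$$F\equiv K,\qquad y_0=0,\qquad M=(K\vee\bar v\vee0)\times(K\vee\bar v),$$

$$\varphi(t,y,v)=\|y-t\bar v\|^2+\|v-\bar v\|^2.$$

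Every pair $(tx,x)$ with $x\in K$ is feasible. The starting point $(y^0(t),v^0(t))=(t\bar v,\bar v)$ is infeasible, and it is the unique unconstrained minimizer of $f$. It satisfies the integral equation, and it satisfies (7.2) by the choice of $K$ and $\bar v$. Hence it is the unique solution of the subproblem, and all iterates coincide with it. □

For $n\ge3$ it remains to ask how good the only admissible cut is. The answer is a spherical counterpart of the inequality for chords through the centroid of a convex body (see Fradelizi [4]).

**Theorem 7.2.** *Let $n\ge2$, $K\in\mathcal K^n$, $v\notin K$, and $d=\mathrm{St}(K\vee v)-\mathrm{St}(K)$. Then*

$$\frac{\langle d,v\rangle-\rho_K(d)}{\|d\|}\ \ge\ \frac{2}{n+1}\operatorname{dist}(v,K).$$

*The constant is best possible, even for simplices.*

**Proof.** Let $g$ be as in (2.3). Let $x_0$ be the point of $K$ nearest to $v$, and put $r=\|v-x_0\|$ and $s_0=(v-x_0)/r$. Then $g(s_0)=r$ and $g(s)\le r\langle s,s_0\rangle$.

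With $V(l)=\nu\{g>l\}$, formula (2.3) gives

$$\frac{g(d)}{\|d\|}\ge\frac{\int g_+^2\,d\nu}{\int g_+\,d\nu}=\frac{2\int_0^r lV(l)\,dl}{\int_0^rV(l)\,dl}. \tag{7.3}$$

Consider a meridian $s(\theta)=s_0\cos\theta+b\sin\theta$, where $b\in\Sigma$, $b\perp s_0$ and $0\le\theta\le\pi$. On it, $g$ is positive on an initial interval of length at most $\pi/2$. On that interval $g$ is concave in $\theta$, because

$$g(s(\theta-h))+g(s(\theta+h))\le2\cos h\;g(s(\theta))\le2g(s(\theta)).$$

Let $\theta(l)$ be the length of the interval on which $g>l$, for $0<l<r$. The function $\theta(l)$ is nonincreasing, and by concavity $\theta(l)/(r-l)$ is nondecreasing. Moreover,

$$\theta\mapsto\theta^{1-n}\int_0^\theta\sin^{n-2}t\,dt$$

is nonincreasing on $(0,\pi/2]$. Integration over $b$ shows that $V(l)/(r-l)^{n-1}$ is nondecreasing in $l$. By Chebyshev's integral inequality, the right side of (7.3) is at least

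$$\frac{2\int_0^rl(r-l)^{n-1}\,dl}{\int_0^r(r-l)^{n-1}\,dl}=\frac{2r}{n+1}.$$

For sharpness, take linearly independent unit vectors $u_1,\dots,u_n$ within distance $\varepsilon$ of a fixed unit vector, and let $a_1,\dots,a_n$ be the dual basis. Put

$$v=0,\qquad K=\operatorname{conv}\{-a_1,-Ra_2,\dots,-Ra_n\}.$$

For $s=\sum_i\lambda_iu_i$ we have $g(s)=\min(\lambda_1,R\lambda_2,\dots,R\lambda_n)$.

As $R\to\infty$, the lower limit of $r=\max_\Sigma g$ is at least $1$, as one sees by taking $s$ near $u_1$. Also $d$ tends to a positive multiple of

$$\int_\Lambda s\,\lambda_1\,\|s\|^{-n-2}\,d\lambda,$$

where $\Lambda$ is the standard simplex. On $\Lambda$, the vector $s$ is within $\varepsilon$ of the fixed unit vector. Since $g(d)\le\langle d,a_1\rangle$, letting $R\to\infty$ and then $\varepsilon\to0$ shows that the upper limit of $g(d)/(r\|d\|)$ is at most

$$\frac{\int_\Lambda\lambda_1^2\,d\lambda}{\int_\Lambda\lambda_1\,d\lambda}=\frac2{n+1}.$$

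This proves that the constant cannot be increased. □

## 8 Conclusions

The separation property used in constraint aggregation characterizes the Steiner point. For selections of polytopes in dimension at least two, it implies Lipschitz continuity, translation equivariance and Minkowski additivity. From dimension three on it also implies rotation equivariance, so all the classical axioms follow from a single inequality. In the plane the remaining freedom is exactly the choice of an even isotropic measure.

For the algorithm of Kryazhimskii and Ruszczyński this means that, when $n\ge3$, no other selection of polytopes works on all problems. Any other point rule that does work must sometimes choose points outside the velocity set.

Continuity was assumed only to pass from polytopes to general convex compacta. We have not determined whether it can be omitted there as well.
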